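# RECOVERING A RANDOM LINE FROM A SQUARE GRID: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

Draw a nonvertical line across a square grid, and record only which vertices of a central $m\times m$ square lie above it. Let $\Delta_m$ be the greatest distance, within the square, from this line to another that leaves the same record. We give a short, elementary proof of two results of Hall and Raimondo (1997). If the slope has an absolutely continuous distribution, and $L$ is positive and slowly varying, then $\Delta_m=O\{m^{-1}(\log m)/L(\log m)\}$ almost surely if and only if $\sum n^{-1}L(n)<\infty$. For a fixed line, $\Delta_m=O(m^{-1})$ if and only if the slope is badly approximable. We also prove that $\liminf m\Delta_m>0$ for every line. This implies both lower bounds in their theorem, and shows that the converses stated there for those two bounds are false. The converses become true when $\Delta_m$ is replaced by the least spacing between parallels to the line through vertices of the square.

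*AMS subject classifications.* Primary 60G35; secondary 11J83, 62G20.

*Key words and phrases.* Badly approximable number, digital line, Dirichlet's theorem, grid, Khintchine's theorem, slope.

## 1. Introduction

Imagine that a line of random slope separates the vertices of a square grid into black ones, above it, and white ones, below it. An observer who sees only the colors in an $m\times m$ square can locate the line up to a worst-case error $\Delta_m$. Theorem 2.1 of Hall and Raimondo (1997) relates this error to the condition

$$\sum_{n=1}^\infty n^{-1}L(n)<\infty, \tag{1.1}$$

where $L$ is positive and slowly varying. When the slope is absolutely continuous given the intercept, their theorem asserts that (1.1) is necessary and sufficient for an almost sure upper bound of order $m^{-1}(\log m)/L(\log m)$, and likewise for an almost sure lower bound of order $(m\log m)^{-1}L(\log m)$. For a fixed line, it asserts that upper and lower bounds of order $m^{-1}$ each hold precisely when the slope is badly approximable.

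The theorem cannot be proved exactly as printed. We shall see that a lower bound of order $m^{-1}$ holds for *every* line, so the two claims of necessity for the lower bounds are false. We prove all its other assertions, and we prove corrected versions of those two.

The proof rests on one observation. A fraction $p/q$ close to the slope sorts the vertices into parallel rows, spaced $1/q$ apart vertically. If the line drifts by less than one row in crossing the square, it can be moved a distance of order $1/q$ without altering any color. If the square is wider than a suitable multiple of $q$, it cannot be moved much further than that. The question thus becomes one about rational approximation of the slope. For random slopes the answer is a theorem of Khintchine (1924), and we include a short proof of that too.

By comparison, the original argument works with subsequences of the convergents of a continued fraction. It uses the Borel–Bernstein and Khintchine–Lévy theorems, one-sided refinements of metric results, and a reduction to lines passing through a vertex. None of these is needed here. Our tools are the pigeonhole principle, the first Borel–Cantelli lemma and standard properties of slow variation.

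Several ingredients have a history. The device of trapping the line between nearby vertices at two separated places is taken from Hall and Raimondo (1997); see Hall and Raimondo (1998) for their later work on curves. We find those vertices by the classical residue argument behind Chebyshev's theorem on inhomogeneous approximation [Khintchine (1963), Theorem 24]. Sorting vertices into rows is basic to the arithmetic theory of digital lines; see Reveillès (1991) and Debled-Rennesson and Reveillès (1995). Dorst and Smeulders (1984) determined the set of lines with a given digitization, and McIlroy (1985) described it by Farey series. A lower bound of order $m^{-1}$ is implicit in that description, although we have not seen its conflict with the 1997 theorem pointed out.

The divergence half of Khintchine's theorem is usually proved by continued fractions [Khintchine (1963), Theorem 32], or by overlap estimates and a zero–one law [see Koukoulopoulos (2022) and Beresnevich and Velani (2023)]. Our proof covers the exceptional set by means of Dirichlet's theorem, as in the ubiquity method [Beresnevich, Dickinson and Velani (2006)], and compares the cover with a family of disjoint intervals. We have not found the latter step elsewhere, but for so old a theorem it may well be known.

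Section 2 states the main results. Section 3 compares them with the published theorem and repairs its two false assertions. All proofs are in Section 4.

## 2. Recovering a straight line

**2.1. Approximation to a line from vertex colors.** Throughout, lines are nonvertical and vertices are points of $\mathbb Z^2$. Let $\mathcal L$ have equation $y=f(x)=ux+v$, and let $\mathcal S$ be the set of vertices in the square $[-\frac12m,\frac12m]^2$. A line colors the vertices above it black and those below it white. Vertices on the line receive a fixed color, black or white, the same for all lines. When $u$ is irrational they may instead be left colorless, with no change to the proofs.

We measure distance as Hall and Raimondo do. The bisector of two lines is the line that halves the smaller angle between them, or their midline if they are parallel. Let $D(\mathcal L,\hat{\mathcal L})$ be the supremum of the lengths of segments that lie in the square, join $\mathcal L$ to $\hat{\mathcal L}$ and are perpendicular to the bisector. Put

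$$\Delta_m=\sup\{D(\mathcal L,\hat{\mathcal L}):\ \hat{\mathcal L}\text{ colors }\mathcal S\text{ in the same way as }\mathcal L\}.$$

**2.2. Approximation to real numbers by fractions.** The letters $p$ and $q$ always denote integers, with $q\ge1$. Dirichlet's theorem states that, for real $u$ and real $N\ge1$, there are coprime $p$ and $q$ with

$$q\le N\quad\text{and}\quad |qu-p|<N^{-1}. \tag{2.1}$$

Indeed, two of the points $0,u,\dots,\lfloor N\rfloor u$ are within $(\lfloor N\rfloor+1)^{-1}$ of each other modulo 1, and canceling a common factor of $p$ and $q$ preserves (2.1).

For a nonincreasing function $\phi:[1,\infty)\to(0,1]$, let $B(\phi)$ be the Borel set of those $u$ such that, for some $b=b(u)\in(0,1]$,

$$|qu-p|\ge b\,\phi(q)/q\quad\text{for all }p\text{ and }q. \tag{2.2}$$

It is enough to check (2.2) for all sufficiently large $q$. For then $u$ is irrational, and the finitely many other values of $q$ are accommodated by reducing $b$.

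The members of $B(1)$ are called *badly approximable*, or BA. They are exactly the irrationals whose continued fractions have bounded partial denominators [Khintchine (1963), Theorem 23], which is the definition used by Hall and Raimondo.

**2.3. Main results.** Let $L$ be positive and slowly varying at infinity. That is, $L$ is measurable and $L(rs)/L(s)\to1$ as $s\to\infty$, for each $r>0$. Let $P$ be any distribution of $\mathcal L$ under which the slope is absolutely continuous. This includes every distribution under which the slope is absolutely continuous conditional on the intercept.

**THEOREM 2.1.** (a) *The probability*

$$P\left\{\Delta_m=O\left(\frac{\log m}{mL(\log m)}\right)\right\}$$

*equals 1 if (1.1) holds, and equals 0 otherwise.*

(b) *For any fixed line, $\Delta_m=O(m^{-1})$ if and only if the slope is BA.*

(c) *For every line,*

$$\liminf_{m\to\infty}\,m\Delta_m>0. \tag{2.3}$$

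*Consequently, for every line, and whether or not (1.1) holds,*

$$\liminf_{m\to\infty}\,\frac{m\log m}{L(\log m)}\,\Delta_m>0. \tag{2.4}$$

**REMARK 2.1.** The proof shows that the event in part (a) is determined by the slope alone. There are no exceptional intercepts.

## 3. Converses to the lower bounds

**3.1. Comparison with the published theorem.** Theorem 2.1 contains every assertion of Theorem 2.1 of Hall and Raimondo (1997) except the following two, both of which it refutes.

1. *If (2.4) holds almost surely, then (1.1), or equivalently the almost sure upper bound, holds.* By part (c), the function $L\equiv1$ is a counterexample.
2. *If the slope is not BA, then (2.3) fails.* By part (c), every line whose slope is not BA is a counterexample.

In particular, no subsequence of values of $m$ gives $\Delta_m=o(m^{-1})$. To deduce the two assertions from the number-theoretic lemmas of that paper, one would need an unusually good fraction $p/q$ to make $\Delta_m$ unusually small for some $m$. That step is not written out there, and it is not valid. Theorem 3.1 of that paper, on noisy data, invokes only the upper bound, so the correction does not affect it.

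**3.2. A quantity for which the converses hold.** What a good fraction does make small is the spacing between parallels to $\mathcal L$ through different vertices. For $m\ge2$, define the least such spacing, measured vertically, by

$$\delta_m=\min\{|(j-ui)-(j'-ui')|:\ (i,j),(i',j')\in\mathcal S,\ (i,j)\ne(i',j')\}.$$

**THEOREM 3.1.** (a) *With $L$ and $P$ as in Section 2.3, the probability*

$$P\left\{\liminf_{m\to\infty}\frac{m\log m}{L(\log m)}\,\delta_m>0\right\}$$

*equals 1 if (1.1) holds, and equals 0 otherwise.*

(b) *For any fixed line, $\liminf m\delta_m>0$ if and only if the slope is BA.*

Thus all the equivalences in the published theorem are true once $\delta_m$ is substituted for $\Delta_m$ in its two lower bounds.

## 4. Proofs

**PROOF OF THEOREM 2.1.** We use two lemmas. The first contains all the geometry, and the second is Khintchine's theorem. Put $a=1/\{8(1+|u|)\}$.

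**LEMMA 4.1.** *There are constants $c,C>0$, depending only on $u$, such that the following hold whenever $m\ge4(|v|+3)$.*

(i) *If $|qu-p|<1/m$, then $\Delta_m\ge c/q$.*

(ii) *If $p$ and $q$ are coprime, $|qu-p|\le1/q$ and $q\le am$, then $\Delta_m\le C/q$.*

**LEMMA 4.2.** *Let $\phi:[1,\infty)\to(0,1]$ be nonincreasing. If $\sum\phi(q)/q<\infty$, then almost every real number belongs to $B(\phi)$. Otherwise, $B(\phi)$ has Lebesgue measure zero.*

**PROOF OF LEMMA 4.1.** First we replace $D$ by a vertical distance. Write a second line $\hat{\mathcal L}$ as $y=f(x)+h(x)$, and for affine $h$ put

$$\|h\|=\max_{|x|\le m/2}|h(x)|=|h(0)|+\tfrac12m|h'|.$$

If $|x|\le2am$, then $|x|\le m/4$ and $|f(x)|\le m/4+|v|$. Therefore,

$$\text{for }|x|\le 2am,\text{ all points within distance 3 of }(x,f(x))\text{ lie in the square.} \tag{4.1}$$

Let $\theta\le\pi/2$ be the angle between the lines. The segment that runs from $(x,f(x)+h(x))$ to $\mathcal L$, perpendicular to the bisector, has length $|h(x)|/\{(1+u^2)^{1/2}\cos(\theta/2)\}$. This lies between $8a|h(x)|$ and $2|h(x)|$. If $\|h\|\le1$, the two segments with $x=\pm2am$ lie in the square, by (4.1), and for one of them $|h(x)|=|h(0)|+2am|h'|\ge4a\|h\|$. Hence

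$$D(\mathcal L,\hat{\mathcal L})\le2\|h\|\ \text{ always},\qquad D(\mathcal L,\hat{\mathcal L})\ge32a^2\|h\|\ \text{ if }\|h\|\le1. \tag{4.2}$$

Both parts of the lemma now come from one identity. Given an integer $k$, put $g(x)=qf(x)-px-k$, an affine function with slope $qu-p$. At each vertex $(i,j)$,

$$q\{j-f(i)\}=z-g(i),\quad\text{where } z=qj-pi-k\text{ is an integer}. \tag{4.3}$$

(i) Let $k$ be an integer nearest to $qv$. Then $\|g\|=|qv-k|+\frac12m|qu-p|<1$.

If $g\not\equiv0$, choose $t>0$ so that $t\|g\|$ lies in $(0,1)$ and differs from $\|g\|$ by $\frac13$, and take $h=(t-1)g/q$. Replacing $f$ by $f+h$ turns the right-hand side of (4.3) into $z-tg(i)$. At every vertex of $\mathcal S$ this has the same sign as $z-g(i)$, namely the sign of $z$ if $z\ne0$, and that of $-g(i)$ if $z=0$. So no color changes.

If $g\equiv0$, which requires $u$ to be rational, take $h\equiv1/(3q)$ or $h\equiv-1/(3q)$, according as vertices on a line are white or black. By (4.3), again no color changes.

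In both cases $\|h\|=1/(3q)$, and (4.2) gives (i).

(ii) Let $I$ be either of the intervals $[am,2am]$ and $[-2am,-am]$. It contains $q$ consecutive integers. Choose $k$ so that $|g|\le\frac12$ at their midpoint. At each of these integers,

$$|g(i)|\le\tfrac12+(q-1)/(2q)<1.$$

As $i$ runs through them, $pi$ runs through all residues modulo $q$. So these columns contain vertices $(i_+,j_+)$ and $(i_-,j_-)$ with $z=1$ and $z=-1$, respectively. By (4.3),

$$0<j_+-f(i_+)<2/q\quad\text{and}\quad 0<f(i_-)-j_-<2/q.$$

The first vertex is black, the second is white, and both belong to $\mathcal S$ by (4.1).

If $\hat{\mathcal L}$ colors $\mathcal S$ as $\mathcal L$ does, it follows that $h(i_+)<2/q$ and $h(i_-)>-2/q$. By continuity, $|h|<2/q$ at some point of $I$. The two choices of $I$ give two such points, on opposite sides of 0 and at least $2am$ apart. Hence $|h(0)|\le2/q$ and $|h'|\le2/(amq)$, so that $\|h\|\le(2+a^{-1})/q$. Now (4.2) gives (ii). $\square$

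**PROOF OF LEMMA 4.2.** By periodicity we may restrict $u$ to $[0,1]$. For each $q$, the set of $u$ such that $|qu-p|<\phi(q)/q$ for some $p$ has measure at most $2\phi(q)/q$. The convergent case therefore follows from the Borel–Cantelli lemma.

Suppose the series diverges. In (2.2) we may restrict $b$ to the countable set $\{1,\frac12,\frac13,\dots\}$. After replacing $\phi$ by $b\phi$, it suffices to show that the closed set

$$E=\{u\in[0,1]:\ |u-p/q|\ge\phi(q)/q^2\text{ for all }p\text{ and }q\}$$

has Lebesgue measure $\lambda(E)=0$. Let $R$ be the set of reduced fractions $p/q$ such that $|u-p/q|<q^{-2}$ for some $u\in E$.

Take distinct $r=p/q$ and $r'=p'/q'$ in $R$, with $q\le q'$. Some $u\in E$ satisfies

$$|u-r'|<(q')^{-2}\le(qq')^{-1}\le|r-r'|,$$

and therefore

$$\phi(q')/(q')^2\le\phi(q)/q^2\le|u-r|<2|r-r'|.$$

It follows that the intervals with centers $p/q\in R$ and lengths $\phi(q)/(2q^2)$ are pairwise disjoint. They all lie in $[-2,3]$, and so

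$$\sum_{p/q\in R}\phi(q)/q^2\le10. \tag{4.4}$$

On the other hand, let $N\ge1$ be an integer. By (2.1), each $u\in E$ satisfies $|u-p/q|<(qN)^{-1}\le q^{-2}$ for some reduced fraction with $q\le N$. That fraction belongs to $R$, whence

$$\lambda(E)\le\sum_{p/q\in R,\ q\le N}\frac{2}{qN}.$$

Multiply by $\phi(N)/N$ and sum over $N\le M$. Using the monotonicity of $\phi$, the bound $\sum_{N\ge q}N^{-2}\le2/q$ and (4.4), we obtain

$$\lambda(E)\sum_{N=1}^M\frac{\phi(N)}{N}\le\sum_{p/q\in R}\frac{2\phi(q)}{q}\sum_{N\ge q}\frac1{N^2}\le40.$$

Letting $M\to\infty$ gives $\lambda(E)=0$. $\square$

We return to the theorem. Let $\phi:[1,\infty)\to(0,1]$ be nonincreasing, with

$$x\phi(x)\to\infty,\qquad \phi(x^2)\ge\tfrac13\phi(x)\ \text{ for all large }x. \tag{4.5}$$

We claim that, for every line,

$$\Delta_m=O[\{m\phi(m)\}^{-1}]\quad\text{if and only if}\quad u\in B(\phi). \tag{4.6}$$

Suppose $u\in B(\phi)$. For large $m$, take $p$ and $q$ from (2.1) with $N=am$. Then

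$$b\phi(m)/q\le b\phi(q)/q\le|qu-p|<(am)^{-1}\le q^{-1}.$$

Hence $q>abm\phi(m)$, and Lemma 4.1(ii) gives $\Delta_m\le C/\{abm\phi(m)\}$.

Conversely, suppose $m\phi(m)\Delta_m\le K$ for all large $m$, and fix $A>\max(1,3K/c)$. For large $q$, put $m=\lceil Aq/\phi(q)\rceil$. By (4.5), $q\le m\le q^2$ and $m\phi(m)\ge Aq/3$. Thus $\Delta_m\le3K/(Aq)<c/q$. By Lemma 4.1(i), every $p$ satisfies

$$|qu-p|\ge1/m\ge\phi(q)/(2Aq).$$

So $u\in B(\phi)$, and (4.6) is proved. Part (b) is the case $\phi\equiv1$.

For part (a), recall that $L(s)/s\to0$, that $sL(s)\to\infty$, and that $L(s)/s$ is asymptotic to a nonincreasing function $\psi(s)$ [Bingham, Goldie and Teugels (1987), Proposition 1.3.6 and Theorem 1.5.3]. After altering $\psi$ on a bounded interval, we may suppose that it maps $[0,\infty)$ into $(0,1]$. Take

$$\phi(x)=\psi(\log x)\sim L(\log x)/\log x. \tag{4.7}$$

Then $x\phi(x)\to\infty$ and $\phi(x^2)/\phi(x)\to\frac12$, so (4.5) holds. Since

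$$\int_1^\infty x^{-1}\phi(x)\,dx=\int_0^\infty\psi(s)\,ds,$$

the integral test shows that $\sum\phi(q)/q$ converges if and only if (1.1) holds. By (4.6), the event in part (a) is $\{u\in B(\phi)\}$. Lemma 4.2 and the absolute continuity of the slope now give (a).

For part (c), take $p$ and $q$ from (2.1) with $N=m$. Lemma 4.1(i) gives $\Delta_m\ge c/q\ge c/m$ for all large $m$. This is (2.3), and (2.4) follows because $L(s)/s\to0$. $\square$

**PROOF OF THEOREM 3.1.** Let $\phi$ be the function at (4.7) for part (a), and let $\phi\equiv1$ for part (b). As above, it suffices to show that $\liminf m\delta_m/\phi(m)>0$ if and only if $u\in B(\phi)$.

Suppose $u\in B(\phi)$. In the definition of $\delta_m$, a pair with $i=i'$ contributes at least 1. Any other pair has $1\le|i-i'|\le m$, and by (2.2) contributes at least $b\phi(m)/m$. Hence $\delta_m\ge b\phi(m)/m$.

Conversely, suppose $\delta_m\ge b\phi(m)/m$ for some $b>0$ and all large $m$. Fix an integer $A\ge2(1+|u|)$. For large $q$, let $p$ be an integer nearest to $qu$, and put $m=Aq\le q^2$. Both $(0,0)$ and $(q,p)$ belong to $\mathcal S$, and so, by (4.5),

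$$|qu-p|\ge\delta_m\ge b\phi(q)/(3Aq).$$

Therefore $u\in B(\phi)$. $\square$

## References

BERESNEVICH, V., DICKINSON, D. and VELANI, S. (2006). Measure theoretic laws for lim sup sets. *Mem. Amer. Math. Soc.* **179**, no. 846.

BERESNEVICH, V. and VELANI, S. (2023). The divergence Borel–Cantelli lemma revisited. *J. Math. Anal. Appl.* **519** 126750.

BINGHAM, N. H., GOLDIE, C. M. and TEUGELS, J. L. (1987). *Regular Variation*. Cambridge Univ. Press.

DEBLED-RENNESSON, I. and REVEILLÈS, J.-P. (1995). A linear algorithm for segmentation of digital curves. *Internat. J. Pattern Recognition Artif. Intell.* **9** 635–662.

DORST, L. and SMEULDERS, A. W. M. (1984). Discrete representation of straight lines. *IEEE Trans. Pattern Anal. Machine Intell.* **6** 450–463.

HALL, P. and RAIMONDO, M. (1997). Approximating a line thrown at random onto a grid. *Ann. Appl. Probab.* **7** 648–665.

HALL, P. and RAIMONDO, M. (1998). On global performance of approximations to smooth curves using gridded data. *Ann. Statist.* **26** 2206–2217.

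KHINTCHINE, A. YA. (1924). Einige Sätze über Kettenbrüche, mit Anwendungen auf die Theorie der Diophantischen Approximationen. *Math. Ann.* **92** 115–125.

KHINTCHINE, A. YA. (1963). *Continued Fractions*. Noordhoff, Groningen.

KOUKOULOPOULOS, D. (2022). Rational approximations of irrational numbers. In *Proc. Internat. Congress Math. 2022* **3** 1894–1916.

McILROY, M. D. (1985). A note on discrete representation of lines. *AT&T Technical J.* **64** 481–490.

REVEILLÈS, J.-P. (1991). Géométrie discrète, calcul en nombres entiers et algorithmique. Thèse d'État, Univ. Louis Pasteur, Strasbourg.
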